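\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\OP}{\mathcal O_P}
\newcommand{\Ej}{E_{-j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title{\bf Cross-validated variance estimates for Bayesian hierarchical
regression models:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the posterior means of the variance parameters in a Bayesian
linear mixed model move when one of $J$ clusters is deleted. The main theorem of
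Zhang, Daniels, Li and Bao puts the relative change at $\OP(n_j/N)$, where the
cluster holds $n_j$ of the $N$ observations. That theorem cannot be proved at
full strength, because both of its conclusions are false under its stated
hypotheses. We give three counterexamples, and then a short proof of a corrected
theorem. Under explicit conditions on the covariance family and the design, the
change is $\OP(1/J+n_j/N)$ for every fixed proper prior. This is the original
rate whenever the deleted cluster is at least a fixed fraction of the average
size. The proof rests on Bayes' rule and the Cauchy--Schwarz inequality, and uses
no approximation to a posterior density.
\end{abstract}

\section{Introduction}

Bayesian hierarchical regression models are costly to fit, and
leave-one-cluster-out cross-validation (LCO-CV) calls for one fit per cluster.
The AXE method of \citet{zhang}, which builds on \citet{ks}, avoids these refits
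by holding the variance parameters at their full-data posterior means. Its
theoretical support is Theorem~2.1 of \citet{zhang}, according to which these
means are within relative error $\OP(n_j/N)$ of their training-data counterparts.

That statement needs repair before it can be given a simple proof. We (1) show
that it is false as stated, (2) prove a corrected version that allows correlated
random effects, unequal cluster sizes and arbitrary proper priors, and (3) obtain
a sharper bound for the error standard deviation. The idea of the proof is that
the expected change in a posterior mean is at most a product of two factors. One
is the uncertainty that the training data leave about the parameter. The other is
the uncertainty that they leave about the distribution of the held-out cluster.
Both can be bounded by the error of an estimator of our choosing. In a balanced
design each is of order $J^{-1/2}$, so the product is of order $1/J$.

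Section~\ref{sec:main} states the model and the results.
Section~\ref{sec:existing} describes related work and the ideas we borrow.
Section~\ref{sec:counter} gives the counterexamples, and
Section~\ref{sec:discussion} discusses the scope of the correction. The corrected
theorem is proved in Appendix~\ref{app}.

\section{Plug-in variance estimates under LCO-CV}\label{sec:main}

Section~\ref{sec:lmm} recalls the model and the original claim.
Section~\ref{sec:asymptotic} gives the corrected statement.

There are $J$ clusters, of sizes $n_1,\dots,n_J$ with sum $N$. The held-out
cluster $j$ may depend on $J$. Its responses are $Y_j$, the training responses
are $Y_{-j}$, and $\Ej=E(\,\cdot\mid Y_{-j})$. A prime denotes transposition,
$|\cdot|$ the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the
Frobenius norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive
nonrandom constants that do not depend on $J$ or on the parameter values. Between
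symmetric matrices they refer to the positive semidefinite order.

\subsection{Linear mixed models}\label{sec:lmm}

The model of \citet{zhang} is
\begin{equation}\label{eq:model}
Y\mid\beta,\phi\sim N(X\beta,\phi^2I),\qquad
\beta\mid\Sigma\sim N\left(0,\begin{bmatrix}C&0\\0&\Sigma\end{bmatrix}\right),
\end{equation}
with a fixed positive definite $P_1\times P_1$ matrix $C$ and proper priors on
$\Sigma$ and $\phi$. All rows of $X$ in cluster $i$ equal one vector $x_i'$. We
stack these $J$ rows as $[H\ \ G]$, where $H$ holds the $P_1$ fixed-effect
columns. For a random intercept model, $G=I$. As in Remark~1 of \citet{zhang},
probabilities refer to data generated from the whole model, priors included. Put
\[
e_\phi=\bigl|E(\phi\mid Y_{-j})^{-1}E(\phi\mid Y)-1\bigr|,\qquad
e_\Sigma=\bigl\|E(\Sigma\mid Y_{-j})^{-1}E(\Sigma\mid Y)-I\bigr\|.
\]
Their theorem also assumes that the priors have densities, that the vector of
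ones is in the span of $X$, and that cluster $i$ consists of all observations
informing a random effect $\theta_i$. It asserts that, as $J\to\infty$,
\begin{equation}\label{eq:claim}
e_\phi=\OP(n_j/N),\qquad e_\Sigma=\OP(n_j/N).
\end{equation}
Their Remarks~3 and~6 expressly allow unbalanced designs and any form of $\Sigma$.

\begin{proposition}\label{prop:false}
Under these hypotheses, each of $e_\phi$ and $e_\Sigma$ can fail to tend to zero
in probability although $n_j/N\to0$. The bound on $e_\Sigma$ in \eqref{eq:claim}
can also fail when $\Sigma$ is a multiple of $I$ and every training cluster has
at least two observations.
\end{proposition}

The proof is in Section~\ref{sec:counter}.

\subsection{Asymptotic behavior}\label{sec:asymptotic}

We add three conditions.
\begin{description}
\item[(A1) Parametric covariance.] $\Sigma=sR(\kappa)$, where $s>0$ and $\kappa$
lies in a fixed compact box $B\subset\RR^d$, $d\ge0$. We have $R(\kappa)\asymp I$
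and $GG'\asymp I$. The partial derivatives of $R$ of order at most $d+3$ are
continuous and have operator norm $\lesssim1$.
\item[(A2) Identifiability.] With $\Gamma(\kappa)=GR(\kappa)G'$, for all
$s,s_*\ge0$ and $\kappa,\kappa_*\in B$,
\[
\|s\Gamma(\kappa)-s_*\Gamma(\kappa_*)\|_F\gtrsim
\sqrt J\,\bigl(|s-s_*|+s_*|\kappa-\kappa_*|\bigr).
\]
\item[(A3) Replication.] The average size of the training clusters is at least
$1+c$, for a fixed $c>0$. Equivalently,
$\nu:=\sum_{i\ne j}(n_i-1)\gtrsim N-n_j$.
\end{description}

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, assume (A1)--(A3), and let $(s,\kappa,\phi)$ have any
proper prior on $(0,\infty)\times B\times(0,\infty)$ that does not depend on $J$.
Put $\rho=1/J+n_j/N$. The posterior means are almost surely finite for large $J$,
and as $J\to\infty$,
\[
e_\phi=\OP\left(\sqrt{\frac{\rho}{N-n_j}}\right),\qquad
e_\Sigma=\OP\left(\sqrt{\frac{\rho}{J}}\right).
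\]
\end{theorem}

The proof is in Appendix~\ref{app}.

\begin{remark}
The prior need not have a density or any finite moment. In particular, half-Cauchy
priors on $\sqrt s$ and $\phi$ are covered. There is no condition on the
fixed-effect covariates $H$.
\end{remark}

\begin{remark}
When $d=0$, (A2) follows from (A1), and both hold for independent random
intercepts, $G=R=I$. Both also hold for the Gaussian Markov random field with
$G=I$ and $R(\kappa)=(I-\kappa\Omega)^{-1}$, where $B\subset(-1,1)$ and $\Omega$
is symmetric with zero diagonal, $\|\Omega\|\le1$ and $\|\Omega\|_F^2\gtrsim J$.
Here (A1) is immediate. For (A2), note that
\[
(I-\kappa\Omega)\{sR(\kappa)-s_*R(\kappa_*)\}(I-\kappa_*\Omega)
=(s-s_*)I+(s_*\kappa-s\kappa_*)\Omega .
\]
The two terms on the right are orthogonal in the Frobenius inner product, and
$s_*|\kappa-\kappa_*|\le|s_*\kappa-s\kappa_*|+|s-s_*|$.
\end{remark}

\begin{remark}
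If all clusters have size $n\ge2$, the theorem gives $e_\Sigma=\OP(1/J)$ and
$e_\phi=\OP\{1/(J\sqrt n)\}$. \citet[Remark~5]{zhang} expected that the bound for
$\phi$ could be improved.
\end{remark}

Since $N-n_j\ge J-1$ and $1/J\le\rho$, the theorem has the following consequence.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:main}, $e_\phi$ and $e_\Sigma$ are
$\OP(1/J+n_j/N)$. If $n_j\gtrsim N/J$, then both bounds in \eqref{eq:claim} hold.
\end{corollary}

\section{Existing approaches}\label{sec:existing}

According to their Remark~2, \citet{zhang} work from an explicit formula for the
difference between the two log posterior densities. We have not seen the
supplement containing that argument, so we neither locate the step that fails nor
compare the proofs line by line. We know of no other proof or correction of their
theorem. The classical analysis of case deletion, due to \citet{ktk}, uses the
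Laplace approximations of \citet{tk}. That route needs a smooth prior, a
nondegenerate mode, and control of the remainder and of the posterior tails.
\citet{gb} study the linear approximation of posterior means in the case weights.
Recent work on cross-validation for hierarchical models includes \citet{vb} and
\citet{bindoff}. The latter notes a factor of order $1/J$ in the first-order
influence of an observation on a variance component.

Our ingredients have precedents. Writing the change in a posterior mean as a
posterior covariance, and bounding it by Cauchy--Schwarz, is familiar in
sensitivity analysis; see \citet{weiss}. Lemma~\ref{lem:key} is a version averaged
over the held-out data, which cancels the denominator in Bayes' rule. The
principle that the posterior inherits the accuracy of any estimator, when the
parameter is drawn from the prior, goes back to \citet{doob}; \citet{ritov} give a
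version with rates. \citet{xr} combine this principle with continuity of the
predictive model to bound excess Bayes risk. Our auxiliary estimator is the
inversion-free least squares estimator of \citet{acs}, studied by \citet{ksn}.
Conditions like (A1) and (A2), and the use of a Sobolev inequality to bound
suprema, are standard in increasing-domain asymptotics \citep{bachoc}. We use none
of these papers' theorems in the proofs.

\section{Counterexamples}\label{sec:counter}

We prove Proposition~\ref{prop:false} with three versions of the model
\[
Y_{ik}=\mu+\theta_i+\varepsilon_{ik},\qquad \mu\sim N(0,1),\quad
\theta\mid\Sigma\sim N(0,\Sigma),\quad \varepsilon\mid\phi\sim N(0,\phi^2I).
\]
Table~\ref{tab} lists them. The variables $\phi^2,s,s_1,\dots,s_J$ are independent
and uniform on $[1,2]$, so all hypotheses in Section~\ref{sec:lmm} hold. The
posterior means of the variance parameters lie in $[1,2]$, so it is enough to
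study the differences $\Delta_g=E(g\mid Y)-\Ej g$.

\begin{table}[ht]
\centering
\caption{Three counterexamples to \eqref{eq:claim}.}\label{tab}
\begin{tabular}{llccl}
\toprule
Section&$\Sigma$&$n_j$&$n_i$, $i\ne j$&Conclusion\\
\midrule
\ref{ex:a}&$\diag(s_1,\dots,s_J)$&2&2&$e_\Sigma\not\to0$ in probability\\
\ref{ex:b}&$sI$&2&1&$e_\phi\not\to0$ in probability\\
\ref{ex:c}&$sI$&1&large&$e_\Sigma$ is not $\OP(n_j/N)$\\
\bottomrule
\end{tabular}
\end{table}

For bounded $g$ and square-integrable $h=h(Y)$, conditioning on $Y$ gives
\begin{equation}\label{eq:test}
E(\Delta_g h)=E\{(g-\Ej g)h\}.
\end{equation}
Suppose that the right side stays above a positive constant while $Eh^2$ stays
bounded. Then $E\Delta_g^2$ stays away from zero. As $\Delta_g$ is bounded, it
cannot tend to zero in probability.

\subsection{Cluster-specific variances}\label{ex:a}

Take $g=s_j$ and $h=Y_{j1}^2$. The training data are independent of $s_j$, and
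$E(h\mid\Sigma,\phi)=1+s_j+\phi^2$. Hence \eqref{eq:test} equals $\var(s_j)=1/12$.
The $(j,j)$ entry of the matrix defining $e_\Sigma$ is $\frac23\Delta_g$. So
$e_\Sigma$ does not tend to zero in probability, although $n_j/N=1/J$.

\subsection{No replication in the training data}\label{ex:b}

Take $g=\phi$ and $h=(Y_{j1}-Y_{j2})^2/2$, so that
$E(h\mid s,\phi,Y_{-j})=\phi^2$. Then \eqref{eq:test} equals
\[
E\cov(\phi,\phi^2\mid Y_{-j})\ \ge\ 2E\var(\phi\mid Y_{-j})\ \ge\
2E\var(\phi\mid s+\phi^2)\ >\ 0 .
\]
The first inequality holds because $(x-y)(x^2-y^2)\ge2(x-y)^2$ for $x,y\ge1$. The
second holds because the law of $Y_{-j}$ depends on $(s,\phi)$ only through
$s+\phi^2$. The last expectation does not depend on $J$. So $e_\phi$ does not tend
to zero in probability, although $n_j/N=2/(J+1)$.

\subsection{A small held-out cluster}\label{ex:c}

Fix $J\ge2$, and let the common size $n$ of the training clusters grow by adding
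observations. The infinite training sample is equivalent to
$\mathcal T=(\phi,(\mu+\theta_i)_{i\ne j})$ together with independent standardized
errors. By martingale convergence, almost surely as $n\to\infty$,
\[
\Delta_s\to\Delta_\infty:=E(s\mid\mathcal T,Y_j)-E(s\mid\mathcal T).
\]
Given $\mathcal T$, the variable $s$ has a positive density on $[1,2]$, and
\[
Y_j\mid\mathcal T,s\sim N\left(\frac{\sum_{i\ne j}(\mu+\theta_i)}{s+J-1},\
\phi^2+s+\frac{s}{s+J-1}\right).
\]
By Bayes' rule, $y\mapsto E(s\mid\mathcal T,Y_j=y)$ is real analytic. It tends to
$2$ as $y\to\infty$, because the displayed variance is strictly increasing in $s$
and the mean is bounded in $s$. It therefore takes the value
$E(s\mid\mathcal T)<2$ at only countably many points, and $\Delta_\infty\ne0$
almost surely.

Since $J/N\to0$ as $n\to\infty$, we can choose $n=n(J)\ge2$ with
$P(|\Delta_s|>J/N)\ge1/2$. Along this sequence of designs, $(N/n_j)e_\Sigma$ is not
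bounded in probability. This completes the proof of Proposition~\ref{prop:false}.
\qed

\section{Discussion}\label{sec:discussion}

The first two examples show that some restriction on the covariance family and on
replication is needed. The third satisfies (A1)--(A3), so even under those
conditions the term $1/J$ cannot be deleted from the rate. With these changes, the
stability asserted by \citet{zhang} holds for every fixed proper prior.

Our conditions are sufficient, and we do not claim that they are necessary. They
leave out, for example, several variance components with unbounded ratios, and
designs with one observation per cluster. We have treated only the theorem on
variance parameters. We make no claim about the corollary on predictive means in
\citet{zhang}, and the counterexamples do not affect their empirical results.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app}

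Write $v=\phi^2$, $\psi=(s,\kappa,v)$ and $w=s+v$. Let $p_\psi$ be the conditional
density of $Y_j$ given $Y_{-j}$ and $\psi$. We take $J$ large throughout, and note
that $\nu\gtrsim J$ by (A3).

\subsection{Two inequalities}

\begin{lemma}\label{lem:key}
Let $g=g(\psi)$ be scalar or matrix valued, with $\Ej\|g\|^2<\infty$. Let the
value $g_*$ and the density $q$ depend only on $Y_{-j}$, and put
$b=\int|p_\psi-q|$. Then
\[
\Ej\bigl\|E(g\mid Y)-\Ej g\bigr\|\le
2\,\bigl(\Ej\|g-g_*\|^2\bigr)^{1/2}\bigl(\Ej b^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Given $Y_{-j}$, the density of $Y_j$ is $p(y)=\Ej p_\psi(y)$. Put $\bar g=\Ej g$.
By Bayes' rule, and since $g-\bar g$ has conditional mean zero,
\[
p(y)\{E(g\mid Y_{-j},Y_j=y)-\bar g\}=\Ej\{(g-\bar g)p_\psi(y)\}
=\Ej\bigl[(g-\bar g)\{p_\psi(y)-q(y)\}\bigr].
\]
Taking norms and integrating over $y$ bounds the left side of the lemma by
$\Ej(\|g-\bar g\|\,b)$. Now use Cauchy--Schwarz and
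$\|g-\bar g\|\le\|g-g_*\|+\Ej\|g-g_*\|$.
\end{proof}

Below, $\|\cdot\|_4$ denotes the $L^4$ norm of a random variable conditional on
$\psi$.

\begin{lemma}\label{lem:sup}
If a random function $f$ has $k$ continuous derivatives on a fixed compact box in
$\RR^k$, then
$\bigl\|\sup_t|f(t)|\bigr\|_4\lesssim
\max_{\alpha\in\{0,1\}^k}\sup_t\|\partial^\alpha f(t)\|_4$.
\end{lemma}

\begin{proof}
On an interval, $\sup|f|\lesssim\int(|f|+|\partial f|)$. Applying this to each
coordinate in turn gives $\sup|f|\lesssim\sum_\alpha\int|\partial^\alpha f|$. Now
use Minkowski's inequality.
\end{proof}

\subsection{Uncertainty about the parameters}

Let $v_*$ be the within-cluster mean square of the training data, so that
$v_*\mid\psi\sim v\chi^2_\nu/\nu$. Let $Y^\circ\in\RR^J$ list the first
observation of each cluster. Choose a matrix $L$ with $J-P_1-1$ orthonormal rows,
all orthogonal to the $j$th coordinate vector $\mathbf e_j$ and to the columns of
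$H$. Then $U=LY^\circ$ depends only on $Y_{-j}$, and
\[
U\mid\psi\sim N\{0,\ sM(\kappa)+vI\},\qquad M(\kappa)=L\Gamma(\kappa)L'\asymp I .
\]
Let $(s_*,\kappa_*)$ be a measurable minimizer of
$\|UU'-v_*I-s_*M(\kappa_*)\|_F$ over $[0,\infty)\times B$. One exists because the
criterion is continuous and tends to infinity with $s_*$. Put
\[
\psi_*=(s_*,\kappa_*,v_*),\qquad \delta=|s-s_*|+s_*|\kappa-\kappa_*|,\qquad
S=J\delta^2+\nu(v-v_*)^2 .
\]
We shall show that
\begin{equation}\label{eq:S}
\Ej S=\OP(1).
\end{equation}

Let $A=s_*\Gamma(\kappa_*)-s\Gamma(\kappa)$, so that $\|A\|\lesssim\delta$ by (A1).
In a suitable orthonormal basis, $LAL'$ is $A$ with $P_1+1$ rows and columns
deleted. Hence, by (A2),
$\|LAL'\|_F^2\ge\|A\|_F^2-2(P_1+1)\|A\|^2\gtrsim J\delta^2$.
Let $W=UU'-v_*I-sM(\kappa)$ and $f(t)=\tr\{WM(t)\}$ for $t\in B$. Minimality gives
$\|W-LAL'\|_F\le\|W\|_F$, and so
\[
\|LAL'\|_F^2\le2\{s_*f(\kappa_*)-sf(\kappa)\}\le2\delta\sup_B(|f|+|\nabla f|).
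\]
Thus $J\delta\lesssim\sup_B(|f|+|\nabla f|)$.

At each point, $f$ and its derivatives of order at most $d+1$ have the form
\[
U'QU-E(U'QU\mid\psi)-(v_*-v)\tr Q,\qquad Q=Q',\quad\|Q\|\lesssim1 .
\]
For independent standard normals $z_i$,
\[
E\Bigl\{\sum a_i(z_i^2-1)\Bigr\}^4=12\Bigl(\sum a_i^2\Bigr)^2+48\sum a_i^4
\le60\Bigl(\sum a_i^2\Bigr)^2 .
\]
This gives $\|v_*-v\|_4\lesssim v/\sqrt\nu$ and, after diagonalizing,
$\|U'QU-E(U'QU\mid\psi)\|_4\lesssim w\sqrt J$. Since $|\tr Q|\lesssim J\lesssim\nu$,
Lemma~\ref{lem:sup} yields $\|J\delta\|_4\lesssim w\sqrt J$. Therefore
\begin{equation}\label{eq:moment}
E(S^2\mid\psi)\lesssim w^4 .
\end{equation}

To allow priors without moments, let $D_r$ be the event
$\max_{i\le8}|U_i|\le r$, which depends only on $Y_{-j}$. Given $\psi$, these eight
coordinates have covariance $\asymp wI$, so their joint density is
$\lesssim w^{-4}$ and $P(D_r\mid\psi)\lesssim r^8w^{-4}$. By Cauchy--Schwarz and
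\eqref{eq:moment}, $E(S1_{D_r}\mid\psi)\lesssim r^4$. Averaging over the prior,
\[
E(1_{D_r}\Ej S)=E(S1_{D_r})\lesssim r^4 .
\]
Since $w$ has a fixed proper law, $P(D_r)\to1$ as $r\to\infty$, uniformly in $J$.
Markov's inequality now proves \eqref{eq:S}. The same display shows that
$\Ej S<\infty$ almost surely. So $s$ and $v$ have finite second moments given
$Y_{-j}$, and hence almost surely also given $Y$.

\subsection{Uncertainty about the law of the held-out cluster}

Let $\mathcal A_r=[1/r,r]\times B\times[1/r,r]$ for $r>1$. By \eqref{eq:moment},
$s_*-s$ and $v_*-v$ tend to zero in probability. Hence
$\liminf_JP(\psi_*\in\mathcal A_r)\to1$ as $r\to\infty$. We may therefore fix $r$
and work on the event $\psi_*\in\mathcal A_r$, which depends only on $Y_{-j}$.
Constants may now depend on $r$. On this event, $|\psi-\psi_*|^2\lesssim S/J$.

Given $\psi=t=(s_t,\kappa_t,v_t)$, the vector $Z$ of cluster means is $N(0,K_t)$,
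where
\[
K_t=HCH'+s_t\Gamma(\kappa_t)+v_t\diag(1/n_i).
\]
Orthonormal within-cluster contrasts are independent $N(0,v_t)$ variables, and are
independent of $Z$. To absorb the fixed effects, put
\[
T=(HCH'+I)^{-1/2},\qquad \tilde K_t=TK_tT,\qquad
\ell=|T\mathbf e_j|,\qquad u=T\mathbf e_j/\ell .
\]
By (A1) and $\|T\|\le1$, for $t\in\mathcal A_{2r}$ we have $\tilde K_t\asymp I$, and
the derivatives of $\tilde K_t$ up to order $d+3$ have norm $\lesssim1$. The same
then holds for $\tilde K_t^{-1}$. By Gaussian conditioning, the law of $\ell Z_j$
given $Y_{-j}$ and $\psi=t$ is $N(m_t,\tau_t)$, where
\[
\tau_t=(u'\tilde K_t^{-1}u)^{-1},\qquad
m_t=\ell Z_j-\tau_t\,u'\tilde K_t^{-1}TZ .
\]
The terms in $Z_j$ cancel, so $m_t$ depends only on $Y_{-j}$. On
$\mathcal A_{2r}$ we have $\tau_t\asymp1$ and $|\nabla\tau_t|\lesssim1$. Each
derivative of $m_t$ of order between $1$ and $d+3$ has the form $a'TZ$ with $a$
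nonrandom and $|a|\lesssim1$. Also $\cov(TZ\mid\psi)\lesssim(1+w)I$ for every
$\psi$. By Lemma~\ref{lem:sup}, the training-data statistic
$\Lambda=\sup_{t\in\mathcal A_{2r}}|\nabla m_t|$ satisfies
$\|\Lambda\|_4\lesssim\sqrt{1+w}$. Hence $\Lambda=\OP(1)$.

After a linear change of variables that does not depend on $t$, the density $p_t$
is a product of $N(m_t,\tau_t)$ and $n_j-1$ copies of $N(0,v_t)$. Pinsker's
inequality states that $(\int|p-q|)^2\le2\,\mathrm{KL}(p,q)$. The
Kullback--Leibler divergence adds over products, and
\[
2\,\mathrm{KL}\{N(m,\tau),N(m_*,\tau_*)\}
=\frac{(m-m_*)^2}{\tau_*}+\frac\tau{\tau_*}-1-\log\frac\tau{\tau_*}
\le\frac{(m-m_*)^2}{\tau_*}+\frac{(\tau-\tau_*)^2}{\tau\tau_*}.
\]
So for $\psi\in\mathcal A_{2r}$, the distance $b=\int|p_\psi-p_{\psi_*}|$ satisfies
\[
b^2\lesssim(1+\Lambda^2)|\psi-\psi_*|^2+n_j(v-v_*)^2
\lesssim(1+\Lambda^2)\Bigl(\frac1J+\frac{n_j}\nu\Bigr)S .
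\]
This also holds for $\psi\notin\mathcal A_{2r}$, because then
$|\psi-\psi_*|\ge1/(2r)$, while always $b\le2$. If $n_j\le N/2$, then
$\nu\gtrsim N$, and \eqref{eq:S} gives
\begin{equation}\label{eq:b}
\Ej b^2=\OP(\rho).
\end{equation}
If $n_j>N/2$, then \eqref{eq:b} holds because $b^2\le4\le8\rho$.

\subsection{Conclusion}

Put $\Sigma_*=s_*R(\kappa_*)$ and $\phi_*=\sqrt{v_*}$. On the event
$\psi_*\in\mathcal A_r$ we have $\|\Sigma-\Sigma_*\|\lesssim\delta$ and
$|\phi-\phi_*|\lesssim|v-v_*|$. By \eqref{eq:S},
\begin{equation}\label{eq:g}
\Ej\|\Sigma-\Sigma_*\|^2=\OP(1/J),\qquad \Ej(\phi-\phi_*)^2=\OP(1/\nu).
\end{equation}
Insert \eqref{eq:b} and \eqref{eq:g} into Lemma~\ref{lem:key}, with
$q=p_{\psi_*}$, and apply Markov's inequality conditionally on $Y_{-j}$. This gives
\[
\|E(\Sigma\mid Y)-\Ej\Sigma\|=\OP\bigl(\sqrt{\rho/J}\bigr),\qquad
|E(\phi\mid Y)-\Ej\phi|=\OP\bigl(\sqrt{\rho/\nu}\bigr).
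\]
Finally, $\Sigma_*\gtrsim I$ and $\phi_*\gtrsim1$, so \eqref{eq:g} shows that
$\|(\Ej\Sigma)^{-1}\|$ and $(\Ej\phi)^{-1}$ are $\OP(1)$. Multiplying by these
inverses and using $\nu\gtrsim N-n_j$ proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem[Anitescu et~al.(2017)]{acs}
Anitescu, M., J.~Chen, and M.~L. Stein (2017). An inversion-free estimating
equations approach for Gaussian process models. \emph{Journal of Computational and
Graphical Statistics} 26, 98--107.

\bibitem[Bachoc(2020)]{bachoc}
Bachoc, F. (2020). Asymptotic analysis of maximum likelihood estimation of
covariance parameters for Gaussian processes: an introduction with proofs.
arXiv:2009.07002.

\bibitem[Bindoff(2026)]{bindoff}
Bindoff, A.~D. (2026). Partial pooling predicts cross-validation reliability: a
closed-form triage and Rao-Blackwellised cure for hierarchical LOO.
arXiv:2607.18836.

\bibitem[Doob(1949)]{doob}
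Doob, J.~L. (1949). Application of the theory of martingales. In \emph{Le Calcul
des Probabilit\'es et ses Applications}, 23--27. Paris: CNRS.

\bibitem[Giordano and Broderick(2023)]{gb}
Giordano, R. and T.~Broderick (2023). The Bayesian infinitesimal jackknife for
variance. arXiv:2305.06466.

\bibitem[Kass and Steffey(1989)]{ks}
Kass, R.~E. and D.~Steffey (1989). Approximate Bayesian inference in conditionally
independent hierarchical models (parametric empirical Bayes models). \emph{Journal
of the American Statistical Association} 84, 717--726.

\bibitem[Kass et~al.(1989)]{ktk}
Kass, R.~E., L.~Tierney, and J.~B. Kadane (1989). Approximate methods for
assessing influence and sensitivity in Bayesian analysis. \emph{Biometrika} 76,
663--674.

\bibitem[Keshavarz et~al.(2016)]{ksn}
Keshavarz, H., C.~Scott, and X.~Nguyen (2016). On the consistency of
inversion-free parameter estimation for Gaussian random fields. arXiv:1601.03822.

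\bibitem[Ritov et~al.(2012)]{ritov}
Ritov, Y., P.~J. Bickel, A.~C. Gamst, and B.~J.~K. Kleijn (2012). The Bayesian
analysis of complex, high-dimensional models: can it be CODA? arXiv:1203.5471.

\bibitem[Tierney and Kadane(1986)]{tk}
Tierney, L. and J.~B. Kadane (1986). Accurate approximations for posterior moments
and marginal densities. \emph{Journal of the American Statistical Association} 81,
82--86.

\bibitem[Vehtari and Bockting(2026)]{vb}
Vehtari, A. and F.~Bockting (2026). When can we trust Bayesian cross-validation
computation? Diagnostics and new methods. arXiv:2611.41286.

\bibitem[Weiss(1996)]{weiss}
Weiss, R. (1996). An approach to Bayesian sensitivity analysis. \emph{Journal of
the Royal Statistical Society, Series B} 58, 739--750.

\bibitem[Xu and Raginsky(2020)]{xr}
Xu, A. and M.~Raginsky (2020). Minimum excess risk in Bayesian learning.
arXiv:2012.14868.

\bibitem[Zhang et~al.(2020)]{zhang}
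Zhang, A., M.~J. Daniels, C.~Li, and L.~Bao (2020). Approximate cross-validated
mean estimates for Bayesian hierarchical regression models. arXiv:2011.14238.
Theorem and remark numbers refer to the current arXiv version.

\end{thebibliography}
\end{document}
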